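\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\first}{\mathrm{first}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}

\title{Sublinear Time and Space Algorithms for Correlation Clustering\\
via First Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two main theorems of Assadi and
Wang (ITCS 2022). They state that minimum disagreement correlation clustering on
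$n$ vertices can be approximated within a constant factor, with high
probability:
\begin{itemize}
\item in $O(n\log^2 n)$ time, using $O(n\log n)$ queries to the adjacency lists
of the $(+)$-edges;
\item in one pass over a stream of the edges, using $O(n\log n)$ words of memory.
\end{itemize}
We order the vertices at random and group them by their first neighbor, subject
to one degree comparison. In the query model, each vertex in turn claims its
unclaimed neighbors, and gives up once most of the entries it has read were
already claimed. This gives an expected constant approximation in $O(n)$
worst-case time. The proof uses no sparse-dense decomposition, no analysis of
the Pivot algorithm, and no sparsifier. Its only outside tools are the
inequalities of Markov and Hoeffding.
\end{abstract}

\section{Introduction}

An instance of correlation clustering~\cite{BBC04} is a complete graph in which
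every edge is labeled $(+)$ or $(-)$. The task is to partition the vertices with
as few \emph{disagreements} as possible, a disagreement being a $(+)$-edge
between two clusters or a $(-)$-edge within one.

Assadi and Wang~\cite{AW22} showed that a constant approximation can be found
with time or memory nearly linear in the number of vertices, although the input
has quadratic size. Their proof decomposes the graph into sparse vertices and
almost-cliques, recovers this decomposition from samples, and bounds the
resulting cost by a charging scheme. Later sublinear-time algorithms with better
ratios~\cite{CLP24,CCL25} start from such a decomposition. Much simpler
streaming algorithms are now known~\cite{BCMT23,CKL24,CM23}. They rest on the
analysis of Pivot~\cite{ACN08} and bound the expected cost, and the usual route
from there to high probability needs a cut sparsifier. This leaves a natural
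question:
\begin{quote}
\emph{Is there one elementary argument that gives both theorems of~\cite{AW22},
with their resource bounds and with high probability?}
\end{quote}
We give such an argument.

\subsection{Our Contributions}

We reprove the following results, which are Theorems 1 and 2 of~\cite{AW22} in
their detailed form (Theorems 6 and 7 of the arXiv version).

\begin{theorem}\label{thm:time}
Given the adjacency lists of the $(+)$-edges, an $O(1)$-approximate correlation
clustering can be computed with high probability using $O(n\log n)$ queries and
$O(n\log^2 n)$ time.
\end{theorem}

\begin{theorem}\label{thm:space}
Given one pass over the labeled edges in any order, an $O(1)$-approximate
correlation clustering can be computed with high probability using $O(n\log n)$
words, $O(\log n)$ time per edge, and $O(n\log^2 n)$ time after the pass.
\end{theorem}

Our resource bounds hold for every outcome of the random choices. Along the way
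we obtain an expected $43$-approximation in $O(n)$ time, which is the time
needed to write down the answer. We are not aware of an earlier constant
approximation with this running time.

The gain is in the proof rather than the ratio. Our high-probability ratios are
$387$ and $171$, well above those of the later papers cited above. We bypass the
decomposition theorem of~\cite{AW22} and do not reprove it. We also do not treat
the variant models in the appendix of that paper.

\subsection{Our Techniques}

Count each vertex as its own neighbor, and order the vertices at random. Call
the first vertex of an optimal cluster its \emph{leader}. If all vertices knew
their leaders, we would know the optimal clustering. So we let each vertex $v$
guess that its leader is its first neighbor.

Suppose that $v$ lies in the optimal cluster $K$ and is incident to $b(v)$
disagreements of the optimum. Its guess is wrong with probability at most
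$b(v)/|K|$. A wrong guess costs $O(|K|+b(v))$, provided that $v$ never joins a
cluster much larger than its degree, and one degree comparison ensures this.
Thus wrong guesses cost $O(b(v))$ per vertex in expectation. First neighbors are
easy to maintain in a stream.

In the query model, the first neighbors could be found by letting the vertices,
in order, read their lists and claim all unclaimed entries. This reads the whole
graph. We stop each scan as soon as it has met more claimed entries than
unclaimed ones, so the total work is $O(n)$. If the scan starts at a random
position, then a list with $m$ claimed entries has at most $2m$ entries left
unread in expectation. For a leader, $m$ is bounded by the same quantities as
before.

To get high probability, we repeat $O(\log n)$ times and return a clustering
that is close to a majority of the others. This step never looks at the graph,
so no cost has to be estimated.

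\subsection{Related Work}

The closest algorithm is the streaming $5$-approximation of Behnezhad, Charikar,
Ma and Tan~\cite{BCMT23}. The idea of storing each vertex's first neighbor in a
random order is theirs. Chakrabarty and Makarychev~\cite{CM23} store the first
$O(1/\varepsilon)$ neighbors and get a $(3+\varepsilon)$-approximation. Both use
the stored neighbors to imitate Pivot. The proof in~\cite{CM23} combines the
analysis of~\cite{ACN08}, a coupling with a sequential process, and a
submartingale. We form clusters by a different rule and compare them with the
optimum directly. Our whole expected-cost analysis for streams is
Lemma~\ref{lem:first} and Theorem~\ref{thm:cluster}.

Cambus et al.~\cite{CKL24} truncate Pivot according to ranks and degrees, so
that only $O(n\log n)$ edges are needed for one run. Their analysis adds a
degree-reduction argument to that of~\cite{ACN08}. For high probability they
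follow~\cite{BCMT23} and evaluate $O(\log n)$ runs on a cut sparsifier.
Dalirrooyfard, Makarychev and Mitrovi\'c~\cite{DMM24} truncate the recursion
tree of Pivot instead.

Several of our ingredients are classical, and we include their short proofs.
Measuring a vertex by how much its neighborhood differs from its cluster goes
back to~\cite{BBC04}. Lemma~\ref{lem:first} is an application of Broder's
MinHash identity~\cite{Bro97}, and neighborhood similarity is the basis of the
clustering algorithms in~\cite{CLM21,AW22,DMN23}. Lemma~\ref{lem:cycle} is a
form of the cycle lemma of Dvoretzky and Motzkin~\cite{DM47}.
Lemma~\ref{lem:median} is the median trick of Nemirovski and Yudin~\cite{NY83},
in the metric form of Hsu and Sabato~\cite{HS16}, applied to the distance used
in clustering aggregation~\cite{GMT07}. What we add is the early-stopping scan,
the direct analysis of the clustering rule, and the way these pieces are
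combined.

\section{Preliminaries}

\paragraph{Notation.}
The input is a labeled complete graph $G$ on a set $V$ of $n$ vertices. Let
$N[v]$ consist of $v$ and its $(+)$-neighbors, and put $d(v)=|N[v]|$. Note that
$u\in N[v]$ if and only if $v\in N[u]$. Given an order $\pi$ of $V$, we write
$\first(S)$ for the earliest element of a nonempty set $S\subseteq V$.
Symmetric difference is denoted by $\triangle$.

\paragraph{Concentration inequality.}
We use the following bound once.

\begin{proposition}[Hoeffding~\cite{Hoe63}]\label{prop:hoeffding}
If $Z$ is a sum of $t$ independent $\{0,1\}$-valued random variables and $s>0$,
then $\Pr(Z\le \E[Z]-s)\le \exp(-2s^2/t)$.
\end{proposition}

\subsection{Problem Definition}

A clustering $\cA$ is a partition of $V$, and $\cost(\cA)$ is its number of
disagreements. For the analysis, fix a clustering $\cO$ of minimum cost $\opt$.
For $K\in\cO$ and $v\in K$, define
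\[
b(v)=|N[v]\,\triangle\,K|
\qquad\text{and}\qquad
\beta_K=\frac1{|K|}\sum_{u\in K}b(u).
\]
Then $b(v)$ counts the disagreements of $\cO$ incident to $v$, so
\begin{equation}\label{eq:opt}
\sum_{K\in\cO}|K|\,\beta_K=\sum_{v\in V}b(v)=2\,\opt .
\end{equation}

\subsection{Sublinear Algorithms Models}

The models are those of~\cite{AW22}. The vertex set is known in advance. A word
has $O(\log n)$ bits, and a word operation or a uniform draw from
$\{1,\dots,k\}$, for $k\le n$, takes constant time. ``With high probability''
means with probability at least $1-n^{-a}$ for any prescribed constant $a\ge1$.

\paragraph{Sublinear-time algorithms.}
A degree query returns the number of $(+)$-neighbors of a vertex. A neighbor
query returns its $i$-th $(+)$-neighbor, in a fixed but arbitrary order. Each
query takes constant time.

\paragraph{Semi-streaming algorithms.}
Each edge arrives once with its label, in an arbitrary order. The clustering is
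reported after the last edge, and memory is counted in words.

\section{Assigning Owners in Random Order}

Let $\pi$ be a uniformly random order of $V$. The \emph{leader} of $K\in\cO$ is
$p_K=\first(K)$. It is uniform in $K$, so
\begin{equation}\label{eq:leader}
\E[b(p_K)]=\beta_K .
\end{equation}
Our algorithms guess the leaders in the following sense.

\begin{definition}[Accurate assignments]
An \emph{assignment} gives each vertex $v$ either one \emph{owner} in $N[v]$ or
no owner. For $K\in\cO$, let $X_K$ be the number of vertices of $K$ that are not
owned by $p_K$. A random assignment, which may depend on $\pi$, is
\emph{$c$-accurate} if $\E[X_K]\le c\,\beta_K$ for every $K\in\cO$.
\end{definition}

We give one accurate assignment for each model.

\subsection{First Neighbors}

For $K\in\cO$, let $S_K=\{v\in K:\first(N[v])\ne p_K\}$.

\begin{lemma}\label{lem:first}
For every $K\in\cO$ we have $\E|S_K|\le\beta_K$. In other words, giving each $v$
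the owner $\first(N[v])$ is $1$-accurate.
\end{lemma}

\begin{proof}
Let $v\in K$. If the first vertex of $N[v]\cup K$ lies in both sets, then
$v\notin S_K$. Hence
\[
\Pr(v\in S_K)\le\frac{|N[v]\,\triangle\,K|}{|N[v]\cup K|}\le\frac{b(v)}{|K|}.
\]
Summing over $v\in K$ proves the lemma.
\end{proof}

\subsection{An Algorithm for Finding Owners with $O(n)$ Queries}

Regard $N[w]$ as a cyclic list: $w$ followed by its adjacency list. Once $d(w)$
is known, any entry can be read with at most one neighbor query.

\begin{algorithm}[Scanning with early stopping]\label{alg:scan}
Initially no vertex has an owner. For every $w\in V$ in the order $\pi$, whether
or not $w$ has an owner, do the following.
\begin{enumerate}
\item Read the cyclic list $N[w]$, starting from a fresh uniformly random
position.
\item An entry with no owner is a \emph{hit}, and $w$ becomes its owner. An
entry that already has an owner is a \emph{miss}, and it keeps that owner.
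\item Stop when this scan has more misses than hits, or when every entry has
been read once.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:scan}
Algorithm~\ref{alg:scan} makes $n$ degree queries and at most $3n$ neighbor
queries, and it takes $O(n)$ time. Its assignment is $5$-accurate.
\end{lemma}

We first bound the chance that a scan stops early. In a cyclic list of hits and
misses, call a position \emph{safe} if the misses never outnumber the hits
during one full round starting there.

\begin{lemma}[Cycle lemma; cf.~\cite{DM47}]\label{lem:cycle}
A cyclic list of length $d$ with $m$ misses has at least $d-2m$ safe positions.
\end{lemma}

\begin{proof}
We use induction on $m$. The claim is trivial if $m=0$ or $d\le 2m$. Otherwise
some hit is immediately followed by a miss. Delete both. The shorter list has at
least $(d-2)-2(m-1)=d-2m$ safe positions. Each is also safe in the original
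list, because the deleted pair only raises the lead of the hits by one and then
restores it.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scan}]
A scan with $h$ hits has at most $h+1$ misses, so it reads at most $2h+1$
entries. Each vertex is a hit at most once in the whole run. Hence the $n$ scans
read at most $3n$ entries, each in constant time. Drawing $\pi$ also takes
$O(n)$ time.

For accuracy, fix $K\in\cO$ and write $p=p_K$. Condition on $\pi$ and on all
scans before that of $p$, and call this information $\mathcal F$. It determines
$p$, $S_K$, and the set $M$ of vertices in $N[p]$ that have an owner when the
scan of $p$ begins. The starting position of this scan is still uniform, and an
entry that it reads is a miss exactly when it lies in $M$.

If $v\in K\setminus S_K$, then $p=\first(N[v])$. So $v$ is in the list of $p$
and in the list of no earlier vertex. Thus
\[
K\setminus S_K\subseteq N[p]\setminus M .
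\]
It follows that $M\subseteq (N[p]\setminus K)\cup S_K$, and so
$|M|\le b(p)+|S_K|$.

If $p$ reads its whole list, it becomes the owner of all of $K\setminus S_K$, so
$X_K\le|S_K|$. By Lemma~\ref{lem:cycle}, it fails to read its whole list with
probability at most $2|M|/d(p)$. Even then, $X_K\le|K|\le|S_K|+d(p)$. Therefore
\[
\E[X_K\mid\mathcal F]\le |S_K|+\frac{2|M|}{d(p)}\cdot d(p)\le 3|S_K|+2b(p).
\]
Lemma~\ref{lem:first} and~\eqref{eq:leader} now give $\E[X_K]\le5\beta_K$.
\end{proof}

\section{Correlation Clustering via Owner Assignments}

We group the vertices by owner, except that a vertex refuses an owner of much
larger degree.

\begin{theorem}\label{thm:cluster}
Given a $c$-accurate assignment, form a clustering $\cA$ as follows.
\begin{itemize}
\item For each $w\in V$, let $C_w$ be the set of vertices $v$ owned by $w$ that
satisfy $d(w)\le 2d(v)$. Every nonempty $C_w$ is a cluster. (It need not
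contain $w$.)
\item Every remaining vertex is a cluster by itself.
\end{itemize}
Then $\E[\cost(\cA)]\le(13+6c)\,\opt$.
\end{theorem}

\begin{proof}
Call a vertex $v\in K\in\cO$ \emph{lost} if $v\notin C_{p_K}$. Distinct clusters
of $\cO$ have distinct leaders. So two vertices that are not lost are together
in $\cA$ exactly when they are together in $\cO$, and such pairs cost at most
$\opt$ in total.

Since $C_w\subseteq N[w]$, the cluster of any vertex $v$ in $\cA$ has size at
most $2d(v)$. Thus $v$ is incident to at most $2d(v)$ disagreeing $(-)$-edges
and at most $d(v)$ disagreeing $(+)$-edges. Hence
\begin{equation}\label{eq:lost}
\cost(\cA)\le\opt+3\sum_{v\text{ lost}}d(v).
\end{equation}

For every $u\in K$, the numbers $d(u)$ and $|K|$ differ by at most $b(u)$. A
lost vertex $v\in K$ is of one of two kinds.
\begin{itemize}
\item It is not owned by $p_K$. There are $X_K$ such vertices, and each has
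$d(v)\le|K|+b(v)$.
\item It is owned by $p_K$, but $d(p_K)>2d(v)$. There are at most $|K|$ such
vertices, and each has $d(v)<d(p_K)-d(v)\le b(p_K)+b(v)$.
\end{itemize}
Adding these bounds gives
\[
\sum_{v\text{ lost}}d(v)\le\sum_{K\in\cO}|K|\bigl(X_K+b(p_K)\bigr)
+\sum_{v\in V}b(v).
\]
By accuracy, \eqref{eq:leader} and~\eqref{eq:opt}, the right side has
expectation at most $(c+2)\cdot2\,\opt$. Substituting in~\eqref{eq:lost} proves
the theorem.
\end{proof}

Given the owners and degrees, $\cA$ is computed in $O(n)$ time. We store it as
an array of cluster names from $\{1,\dots,2n\}$, with one name for each $C_w$
and one for each possible singleton.

\section{Sublinear Algorithms for Correlation Clustering}

Theorems~\ref{thm:time} and~\ref{thm:space} are the case $\delta=n^{-a}$ of the
next two statements. In both, $\delta\in(0,1/2]$, and $t=O(\log(1/\delta))$ is
the least odd integer with $t\ge18\ln(1/\delta)$.

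\begin{theorem}[Formalization of Theorem~\ref{thm:time}]\label{thm:time-formal}
In the query model, $O(nt)$ queries and $O(nt^2)$ time suffice to output a
clustering that has cost at most $387\,\opt$ with probability at least
$1-\delta$.
\end{theorem}

\begin{theorem}[Formalization of Theorem~\ref{thm:space}]\label{thm:space-formal}
In the streaming model, one pass with $O(nt)$ words, $O(t)$ time per edge, and
$O(nt^2)$ further time suffices to output a clustering that has cost at most
$171\,\opt$ with probability at least $1-\delta$.
\end{theorem}

\paragraph{A helper lemma.}
Both algorithms end by choosing one of $t$ independent clusterings.

\begin{lemma}[Median trick; cf.~\cite{NY83,HS16}]\label{lem:median}
Let $\cA_1,\dots,\cA_t$ be independent random clusterings, each of expected cost
at most $\alpha\cdot\opt$. In $O(nt^2)$ time and $O(nt)$ space, without access
to $G$, we can select one that has cost at most $9\alpha\cdot\opt$ with
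probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Let $P(\cA)$ be the set of pairs of vertices that share a cluster of $\cA$, and
let $E^+$ be the set of $(+)$-edges. Put
$\dist(\cA,\cB)=|P(\cA)\,\triangle\,P(\cB)|$. Since
$\cost(\cA)=|P(\cA)\,\triangle\,E^+|$, the triangle inequality for symmetric
differences gives
\begin{equation}\label{eq:triangle}
\cost(\cA)-\cost(\cB)\le\dist(\cA,\cB)\le\cost(\cA)+\cost(\cB).
\end{equation}
Let $r_i$ be the median of the $t$ numbers $\dist(\cA_i,\cA_j)$, $1\le j\le t$.
We select a clustering $\cA_{i^*}$ with the smallest $r_i$.

Put $R=3\alpha\cdot\opt$, and call an index $j$ \emph{good} if
$\cost(\cA_j)\le R$. By Markov's inequality, each index is good with probability
at least $2/3$. (If $\opt=0$, it is good with probability one.) By
Proposition~\ref{prop:hoeffding} with $s=t/6$, a majority of the indices are
good except with probability at most $e^{-t/18}\le\delta$.

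Suppose that a majority are good. By~\eqref{eq:triangle}, every good $i$ has
$r_i\le2R$, so $r_{i^*}\le 2R$. Thus a majority of the indices $j$ satisfy
$\dist(\cA_{i^*},\cA_j)\le2R$. Two majorities intersect, so one such $j$ is
good, and~\eqref{eq:triangle} gives $\cost(\cA_{i^*})\le3R$.

For the running time, note that
$\dist(\cA,\cB)=|P(\cA)|+|P(\cB)|-2|P(\cA\wedge\cB)|$, where $\cA\wedge\cB$ is
the common refinement. We find this refinement in $O(n)$ time by radix sorting
the vertices on their two cluster names. Each of the three counts is a sum of
$\binom{|C|}{2}$ over clusters $C$, so one distance takes $O(n)$ time. Computing
the $r_i$ one at a time, with linear-time selection, gives the stated bounds.
\end{proof}

\subsection{A Sublinear-Time Algorithm: Proof of Theorem~\ref{thm:time-formal}}

\begin{algorithm}
Run Algorithm~\ref{alg:scan} independently $t$ times, each time with a new
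order. Turn each assignment into a clustering by Theorem~\ref{thm:cluster}.
Return the clustering selected by Lemma~\ref{lem:median}.
\end{algorithm}

\paragraph{Correctness.}
Each assignment is $5$-accurate by Lemma~\ref{lem:scan}, so each clustering has
expected cost at most $43\,\opt$. Lemma~\ref{lem:median} gives the ratio
$9\cdot43=387$.

\paragraph{Query complexity and runtime.}
Each run makes at most $4n$ queries and takes $O(n)$ time. The selection makes
no queries and takes $O(nt^2)$ time. \qed

\subsection{A Semi-Streaming Algorithm: Proof of Theorem~\ref{thm:space-formal}}

\begin{algorithm}
Draw independent uniform orders $\pi_1,\dots,\pi_t$, stored as arrays of ranks.
Set $d(v)=1$ and $f_i(v)=v$ for all $v$ and $i$.
\begin{enumerate}
\item Ignore $(-)$-edges. When a $(+)$-edge $uv$ arrives, increment $d(u)$ and
$d(v)$. For each $i$, replace $f_i(v)$ by $u$ if $u$ precedes $f_i(v)$ in
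$\pi_i$, and update $f_i(u)$ symmetrically.
\item After the pass, turn each assignment $v\mapsto f_i(v)$ into a clustering
by Theorem~\ref{thm:cluster}. Return the clustering selected by
Lemma~\ref{lem:median}.
\end{enumerate}
\end{algorithm}

\paragraph{Correctness.}
Whatever the order of the stream, at its end $d(v)=|N[v]|$ and $f_i(v)$ is the
first vertex of $N[v]$ in $\pi_i$. Each assignment is $1$-accurate by
Lemma~\ref{lem:first}, so each clustering has expected cost at most $19\,\opt$.
The clusterings are independent, and Lemma~\ref{lem:median} gives the ratio
$9\cdot19=171$.

\paragraph{Space complexity and runtime.}
The ranks, owners and degrees occupy $O(nt)$ words and are initialized in
$O(nt)$ time. Each edge takes $O(t)$ time. The last step takes $O(nt^2)$ time
and $O(nt)$ space. \qed

\end{document}
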